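# Distinguishing formulas of minimal observation- and negation-depth require essentially cubic time, unless SETH fails

Claude

*Autonomous unpublished manuscript*

**Abstract.** Martens and Groote showed that a distinguishing Hennessy-Milner formula with minimal observation-depth and, subject to that, minimal negation-depth can be found in polynomial time. On an LTS with $N$ states and transitions their recurrence takes $O(N^3)$ time, whereas either depth alone can be minimised in $O(N^2\log N)$ time. We prove that the exponent 3 is optimal unless circuit satisfiability can be decided exponentially faster than by exhaustive search, which would refute the Strong Exponential Time Hypothesis (SETH). This holds for acyclic LTSs with two actions, even if both depths may be off by an additive $N^{o(1)}$. Unconditionally, we determine how many modalities such a formula needs in shared representation: for $n$ states and $A\ge2$ actions the worst case is $\Theta(n^2\min(A,n))$.

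## 1 Introduction

When two states of a labelled transition system (LTS) are not bisimilar, a formula of Hennessy-Milner Logic (HML) that holds in only one of them explains why [6, 10]. Martens and Groote [15] proved that finding a smallest such formula is NP-hard, and they proposed a tractable substitute. One first minimises the nesting of modalities, the *observation-depth*, and then the nesting of negations, the *negation-depth*. We call the resulting formulas *doubly minimal*.

Their algorithm is a dynamic program with an entry for every pair of states and every depth. Its recurrence can be evaluated in $O(N^3)$ time, where $N$ counts states and transitions, and it gives a cubic bound on the number of shared modalities. This looks wasteful. There are only quadratically many pairs of states, and either depth on its own can be minimised in near-quadratic time. We ask whether the third factor is needed.

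For the running time it is, provided that satisfiability of circuits with $v$ variables has no $2^{(1-\varepsilon)v}$-time algorithm. This assumption follows from SETH [11]. Under it, no $O(N^{3-\varepsilon})$-time algorithm computes a doubly minimal formula (Corollary 16). The bound already applies when the two separate minima are given and one only asks whether a single formula attains both. It holds for acyclic LTSs with two actions and out-degree at most three, and it tolerates an additive error of $N^{o(1)}$ in both depths. Even a deterministic saving of more than a polylogarithmic factor would prove $\mathrm{NEXP}\not\subseteq\mathrm{P/poly}$ (Corollary 17).

The reduction divides the variables of a circuit into three groups. The two states under comparison each store an assignment to one group. No state stores the third assignment. It is represented by the number of observations that the formula has saved by spending negations.

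For the size, measured in shared modalities, the answer depends on the alphabet. With $n$ states and $A\ge2$ actions the worst case is $\Theta(n^2\min(A,n))$, without any assumption (Corollary 20). So the cubic bound is attained for large alphabets, while for a fixed alphabet it can be lowered to quadratic and no further. In our examples one extra negation, or one extra level of modalities, brings the size down to $O(n)$.

The closest earlier lower bound is due to Groote and Martens [8], who show that simulation equivalence needs essentially quadratic time under SETH. Two states are simulation equivalent iff no negation-free formula distinguishes them, so this carries over to the minimal negation-depth. Cairo and Rizzi [5] relate simulation on dense systems to matrix multiplication. Simulation is decidable in $O(N^2)$ time, so its hardness cannot yield a superquadratic bound, and we know of no earlier one for doubly minimal formulas. Kociumaka and Polak [14] give a conditional lower bound of a similar flavour for shortest paths with a bounded number of edges.

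Without sharing, distinguishing formulas can be exponentially large [7]. With sharing, and without a minimality requirement, quasilinear size suffices [18]. Bisping, Jansen and Nestmann [4] optimise several metrics at once, using much larger games. Berkholz, Krebs and Verbitsky [3] study how restricting alternation increases depth in finite-variable logics.

Several of our tools are known. Splitting the variables into groups follows Williams [16], and starting from circuits instead of CNFs follows Abboud et al. [1]. The minimum and maximum gadgets are quantitative versions of those used in hardness proofs for bisimilarity [2, 12]. The negation gadget is the usual means of separating the levels of nested similarity [9], and it also appears in [8].

Section 2 fixes notation and recalls the algorithms. Section 3 proves the lower bounds on time, and Section 4 the bounds on size. The routine proofs for Section 2 are in the appendix.

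## 2 Preliminaries

We write $[i,j]$ for the set of integers from $i$ to $j$, and we put $\min\emptyset=\infty$ and $\max\emptyset=0$. Running times refer to a RAM with logarithmic word size.

### 2.1 LTSs & Hennessy-Milner logic

**Definition 1.** An *LTS* is a triple $(S,Act,\to)$ of a finite set of states, a finite set of actions and a relation ${\to}\subseteq S\times Act\times S$. Its *size* is $N=|S|+|{\to}|$.

We describe states of acyclic LTSs by terms. The state $0$ has no transitions, and $\sum_i a_i.s_i$ has exactly the transitions labelled $a_i$ to $s_i$. Equal terms denote the same state.

The set $\mathcal F$ of HML formulas is generated by
$$\phi::=tt\mid\langle a\rangle\phi\mid\neg\phi\mid\phi\wedge\phi .$$
The formula $\langle a\rangle\phi$ holds in $s$ iff $\phi$ holds in some $s'$ with $s\xrightarrow{a}s'$. The connectives have their usual meaning, and an empty conjunction is $tt$. A formula *separates $s$ from $t$* if it holds in $s$ and fails in $t$. It *distinguishes* $s$ and $t$ if it separates one of them from the other. Such a formula exists iff $s$ and $t$ are not bisimilar [10].

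### 2.2 Metrics & representation

The *observation-depth* $d_\diamond(\phi)$ is the largest number of modalities on a branch of the syntax tree of $\phi$. The *negation-depth* $d_\neg(\phi)$ is the largest number of negations on a branch. We put
$$\mathcal F_k=\{\phi\mid d_\diamond(\phi)\le k\},\qquad \mathcal F_k^m=\{\phi\in\mathcal F_k\mid d_\neg(\phi)\le m\}.$$
Algorithms return formulas as directed acyclic graphs. As in [15], size counts modalities only. The *shared size* $\|\phi\|$ is the number of distinct subformulas of $\phi$ of the form $\langle a\rangle\psi$.

**Definition 2.** Let $s$ and $t$ be non-bisimilar. Their *minimal observation-depth* $\Delta(s,t)$ and their *minimal negation-depth* are the least values of $d_\diamond$ and $d_\neg$ over all distinguishing formulas. A distinguishing formula is *doubly minimal* if it has observation-depth $\Delta(s,t)$ and, among such formulas, the least negation-depth.

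It is well known that $\Delta(s,t)<|S|$.

### 2.3 Computing the depths

To bound sizes from below we need a version of the depth that only uses formulas from a given set. A set $\Gamma\subseteq\mathcal F$ is *closed* if it contains all subformulas and negations of its members.

**Definition 3.** For closed $\Gamma$ and $k\in\mathbb Z$, let
$$\nu_k^\Gamma(s,t)=\min\{d_\neg(\phi)\mid \phi\in\Gamma\cap\mathcal F_k\text{ separates }s\text{ from }t\}.$$
For $k\ge1$, let
$$\mu_k^\Gamma(s,t)=\min_{s\xrightarrow{a}s'}\ \max_{t\xrightarrow{a}t'}\ \nu^\Gamma_{k-1}(s',t').$$
The minimum ranges over all transitions of $s$, and the maximum over the transitions of $t$ with the same action. We omit the superscript if $\Gamma=\mathcal F$.

The function $\nu_k$ is the directed minimal negation-depth of [15]. Clearly $\nu_k^\Gamma\ge\nu_k$, and $\nu^\Gamma_k(s,t)=\infty$ if $k\le0$ or $s=t$. Negating a formula gives
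$$\nu_k^\Gamma(s,t)\le1+\nu_k^\Gamma(t,s).\tag{1}$$

**Lemma 4.** If $\phi$ separates $s$ from $t$, then it has a subformula $\theta=\langle a\rangle\psi$ such that either $\theta$ separates $s$ from $t$, or $\theta$ separates $t$ from $s$ and $d_\neg(\theta)<d_\neg(\phi)$.

For $\Gamma=\mathcal F$, the next lemma is the recurrence of Martens and Groote.

**Lemma 5.** For closed $\Gamma$ and $k\ge1$,
$$\nu_k^\Gamma(s,t)\ \ge\ \min\big(\mu_k^\Gamma(s,t),\,1+\mu_k^\Gamma(t,s)\big),$$
with equality if $\Gamma=\mathcal F$.

The following upper bounds use standard methods. We record them for comparison.

**Proposition 6.** Let $s$ and $t$ be non-bisimilar, and let $K=\Delta(s,t)$.

1. A doubly minimal formula of shared size at most $K|S|^2$ can be computed in time $O(KN^2)$. Its negation-depth is at most $K$.
2. The minimal observation-depth and the minimal negation-depth can each be computed in time $O(N^2\log N)$.
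3. Given $k,m\in[1,N]$ such that $\mathcal F_k^m$ contains a distinguishing formula, one in $\mathcal F_{2k}^{2m}$ can be computed in time $O(N^2\log N)$.

## 3 Hardness results

We consider the following decision problem. Its input is an LTS, two non-bisimilar states $s$ and $t$, their minimal observation-depth $K$ and their minimal negation-depth $M$.

> **JOINT-DIST:** Some formula in $\mathcal F_K^M$ distinguishes $s$ and $t$.

A doubly minimal formula settles this question, since it suffices to compare its negation-depth with $M$. So JOINT-DIST is decidable in time $O(KN^2)\subseteq O(N^3)$. For a Boolean circuit $C$, let $|C|$ count its variables, gates and wires.

**Hypothesis 7.** There is no $\varepsilon>0$ such that satisfiability of circuits $C$ with $v$ variables is decidable in time $2^{(1-\varepsilon)v}|C|^{O(1)}$.

SETH implies this hypothesis, because a CNF is a circuit.

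### 3.1 Operations on pairs of states

For a pair of states $P=(P^+,P^-)$ we write $P^\Gamma(k)=\nu^\Gamma_k(P^+,P^-)$. The function $k\mapsto P(k)$ is the *profile* of $P$. We call $P$ *oriented* if
$$\nu_k(P^-,P^+)=P(k)+1\quad\text{for all }k.$$
The two states of an oriented pair are distinguished by a formula in $\mathcal F_k^m$ iff $P(k)\le m$.

We fix two actions $a$ and $b$, and abbreviate $a.s+b.s'$ by $\lceil s,s'\rceil$.

**Definition 8.** For pairs $P=(s,t)$, $P_1=(s_1,t_1)$ and $P_2=(s_2,t_2)$, let $u=\lceil s_1,s_2\rceil$, $u_1=\lceil t_1,s_2\rceil$ and $u_2=\lceil s_1,t_2\rceil$, and define
$$\begin{aligned}
\mathsf{Min}(P_1,P_2)&=(\lceil s_1,s_2\rceil,\ \lceil t_1,t_2\rceil),\\
\mathsf{Max}(P_1,P_2)&=(a.u+a.u_1+a.u_2,\ \ a.u_1+a.u_2),\\
\mathsf{Neg}(P)&=(a.t,\ \ a.s+a.t),\\
\mathsf{Del}(P)&=\mathsf{Min}(P,P).
\end{aligned}$$

Each operation adds $O(1)$ states, all of out-degree at most three.

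**Lemma 9.** For closed $\Gamma$ and $k\in\mathbb Z$,
$$\begin{aligned}
\mathsf{Min}(P_1,P_2)^\Gamma(k+1)&\ge\min(P_1^\Gamma(k),P_2^\Gamma(k)),\\
\mathsf{Max}(P_1,P_2)^\Gamma(k+2)&\ge\max(P_1^\Gamma(k),P_2^\Gamma(k)),\\
\mathsf{Neg}(P)^\Gamma(k+1)&\ge P^\Gamma(k)+1,
\end{aligned}$$
with equality if $\Gamma=\mathcal F$. In particular, $\mathsf{Del}(P)(k+1)=P(k)$. Moreover, $\mathsf{Max}(P_1,P_2)$ is oriented.

*Proof.* If the depth on the left is not positive, both sides are $\infty$. Otherwise we apply Lemma 5 to the constructed pair $Q$. Call $\mu^\Gamma(Q^+,Q^-)$ the forward value and $\mu^\Gamma(Q^-,Q^+)$ the backward value at that depth.

For $\mathsf{Min}$ the forward value is $\min_i\nu_k^\Gamma(s_i,t_i)$ and the backward value is $\min_i\nu_k^\Gamma(t_i,s_i)$. By (1), the former is at most one plus the latter. Hence the minimum in Lemma 5 is the forward value.

For $\mathsf{Neg}$ the forward value is $\infty$, because the step to $t$ can be answered by a step to $t$. The backward value is $\min(\nu^\Gamma_k(s,t),\nu^\Gamma_k(t,t))=P^\Gamma(k)$.

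For $\mathsf{Max}$ the steps to $u_1$ and $u_2$ are available on both sides. So the backward value is $\infty$, and the forward value is $\max_i\nu^\Gamma_{k+1}(u,u_i)$. We have $(u,u_1)=\mathsf{Min}(P_1,(s_2,s_2))$ and $(u,u_2)=\mathsf{Min}((s_1,s_1),P_2)$, so the claim follows from the case of $\mathsf{Min}$. As the backward value is infinite, Lemma 5 applied to $(Q^-,Q^+)$ shows that $Q$ is oriented. ∎

**Example 10.** The pair $P=(a.a.0,\ a.0+b.0)$ has $P(1)=1$, attained by $\neg\langle b\rangle tt$, and $P(2)=0$, attained by $\langle a\rangle\langle a\rangle tt$. So the states of $\mathsf{Max}(P,P)$ have minimal observation-depth 3 and minimal negation-depth 0, but no formula attains both.

A profile with many steps can be realised with linearly many states.

**Lemma 11.** Let $I$ be a set of points $(d,m)\in[0,D]^2$ whose differences $d-m$ are pairwise distinct and at least 2. With $O(D)$ states one can construct a pair $\mathsf{Stair}(I)$ with profile
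$$k\mapsto\min\{m\mid(d,m)\in I,\ d\le k\}.$$
For each $(d,m)\in I$, a conjunction-free formula with $d$ modalities and $m$ negations separates its first state from its second.

*Proof.* Let $B_0=(a.0,0)$ and $B_{m+1}=\mathsf{Neg}(B_m)$. Then $B_m(k)$ equals $m$ for $k\ge m+1$, and $\infty$ otherwise.

For $j\in[1,D]$ let $X_j=B_m$ if $(m+1+j,m)\in I$. There is at most one such $m$. If there is none, let $X_j=(0,0)$. Put $R_{D+1}=(0,0)$ and $R_j=\mathsf{Min}(X_j,R_{j+1})$. Then $R_1(k)=\min_jX_j(k-j)$, so we can take $\mathsf{Stair}(I)=R_1$. The formula for the point $(m+1+j,m)$ is $\langle b\rangle^{j-1}\langle a\rangle(\neg\langle a\rangle)^m\langle a\rangle tt$. ∎

The next construction exchanges observations for negations. It makes one value of the new profile depend on many values of the old one.

**Lemma 12.** Let $P$ be a pair and $r,g\ge1$. With $O(rg)$ new states one can construct pairs $W_{\min}$ and $W_{\max}$ such that, for closed $\Gamma$ and all $k$,
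$$\begin{aligned}
W_{\min}^\Gamma\big(k+r(2g+1)\big)&\ge\min_{i\in[0,r]}\big(P^\Gamma(k+ig)+ig\big),\\
W_{\max}^\Gamma\big(k+r(2g+2)\big)&\ge\max_{i\in[0,r]}\big(P^\Gamma(k+ig)+ig\big),
\end{aligned}$$
with equality if $\Gamma=\mathcal F$.

*Proof.* Let $T(P)=\mathsf{Min}(\mathsf{Neg}^g(P),\mathsf{Del}^{2g}(P))$. By Lemma 9,
$$T(P)^\Gamma(k+2g+1)\ge\min\big(P^\Gamma(k+g)+g,\ P^\Gamma(k)\big),$$
with equality for $\mathcal F$. Induction on $r$ gives the claim for $W_{\min}=T^r(P)$. For $W_{\max}$, replace the outer $\mathsf{Min}$ in $T$ by $\mathsf{Max}$. ∎

### 3.2 Reduction

Let $C$ be a circuit with variables $x_1,\dots,x_p$, $y_1,\dots,y_p$ and $z_1,\dots,z_q$, where $p,q\ge1$. We assume that $C$ is layered. Level 0 consists of the literals, and every other node is a binary AND or OR gate with both inputs on the preceding level. De Morgan's laws and dummy gates achieve this with polynomial overhead. Let the output be on level $\ell$, and put $h=2\ell+2p$.

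Let $r=2^q-1$. We identify the assignments to the $z$-variables with the numbers $i\in[0,r]$. We call $i$ *good* if $C(\alpha,\beta,i)$ is true for some $\alpha,\beta\in\{0,1\}^p$.

The following lemma evaluates $C$ on profiles. At a given depth, the value $m$ stands for true and larger values stand for false. The construction does not depend on the depth or on $m$, so the same states can process a different $i$ at each depth.

**Lemma 13.** Let $X$ be an oriented pair, and let $X_\lambda$ be an oriented pair for each $z$-literal $\lambda$. With $O(2^p|C|)$ new states one can construct a pair $Q$ with the following property. Let $k\in\mathbb Z$ and $m\in\mathbb N$ satisfy $X(k)\ge m$ and $X_\lambda(k)\ge m$ for all $\lambda$, and let $i\in[0,r]$.

1. If $i$ is good, $X(k)=m$, and $X_\lambda(k)=m$ for all $\lambda$ that are true under $i$, then $Q(k+h)=m$.
2. If $i$ is not good, and $X_\lambda(k)>m$ for all $\lambda$ that are false under $i$, then $Q(k+h)>m$.

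*Proof.* For each node $G$ of $C$ we define a *family* of states $s_{G,\alpha}$, $t_{G,\beta}$ and $\top_G$, where $\alpha,\beta\in\{0,1\}^p$. For literals they are as follows.

| $G$ | $s_{G,\alpha}$ | $t_{G,\beta}$ | $\top_G$ |
|---|---|---|---|
| $x$-literal | $X^+$ if $\alpha$ satisfies $G$, else $X^-$ | $X^-$ | $X^+$ |
| $y$-literal | $X^+$ | $X^-$ if $\beta$ satisfies $G$, else $X^+$ | $X^+$ |
| $z$-literal $\lambda$ | $X_\lambda^+$ | $X_\lambda^-$ | $X_\lambda^+$ |

For a gate $G$ with inputs $G_1$ and $G_2$, let
$$s_{G,\alpha}=a.\lceil s_{G_1,\alpha},s_{G_2,\alpha}\rceil,\qquad \top_G=a.\lceil\top_{G_1},\top_{G_2}\rceil,$$
$$t_{G,\beta}=\begin{cases}a.\lceil t_{G_1,\beta},t_{G_2,\beta}\rceil&\text{if $G$ is an OR gate,}\\ a.\lceil t_{G_1,\beta},\top_{G_2}\rceil+a.\lceil\top_{G_1},t_{G_2,\beta}\rceil&\text{if $G$ is an AND gate.}\end{cases}$$

Fix $k$ and $m$ as in the statement. For a node $G$ on level $j$, write $\nu_G$ for $\nu_{k+2j}$. Say that $G$ *fires* at $(\alpha,\beta)$ if $\nu_G(s_{G,\alpha},t_{G,\beta})=m$. We prove three claims by induction on the level.

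- (a) $\nu_G(u,u')\ge m$ for all $u,u'$ in the family of $G$.
- (b) $\nu_G(s_{G,\alpha},\top_G)>m$ for all $\alpha$.
- (c) At each $(\alpha,\beta)$, an OR gate fires iff one of its inputs fires, and an AND gate fires iff both do.

For literals, (a) and (b) hold because the given pairs are oriented and have value at least $m$.

Let $G$ be a gate on level $j$. Every state in its family has a transition. All these transitions are labelled $a$ and lead to states $\lceil u_1,u_2\rceil$, with $u_1$ in the family of $G_1$ and $u_2$ in that of $G_2$. By Lemma 9 and the induction hypothesis, any two such targets satisfy
$$\nu_{k+2j-1}(\lceil u_1,u_2\rceil,\lceil u_1',u_2'\rceil)=\min\big(\nu_{G_1}(u_1,u_1'),\nu_{G_2}(u_2,u_2')\big)\ge m.$$
If $k+2j\le0$, then all values are infinite and the claims are trivial. Otherwise $\mu_{k+2j}\ge m$ on the family of $G$, in both directions. Lemma 5 now gives (a). It also shows that, on this family, $\nu_G(u,u')=m$ iff $\mu_{k+2j}(u,u')=m$, because changing sides costs at least $m+1$.

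For $c\in\{1,2\}$ put $f_c=\nu_{G_c}(s_{G_c,\alpha},t_{G_c,\beta})\ge m$ and $f_c'=\nu_{G_c}(s_{G_c,\alpha},\top_{G_c})>m$. Then $\mu_{k+2j}(s_{G,\alpha},\top_G)=\min(f_1',f_2')>m$, which gives (b). Furthermore,
$$\mu_{k+2j}(s_{G,\alpha},t_{G,\beta})=\begin{cases}\min(f_1,f_2)&\text{for OR,}\\ \max\big(\min(f_1,f_2'),\min(f_1',f_2)\big)&\text{for AND,}\end{cases}$$
which gives (c).

Now let $G$ be the output. Put $Q_{\alpha\beta}=(s_{G,\alpha},t_{G,\beta})$, and put $Q_w=\mathsf{Min}(Q_{w0},Q_{w1})$ for binary words $w$ with $|w|<2p$. Let $Q$ be the pair of the empty word. The state $Q_w^+$ depends only on $|w|$ and the letters of $w$ in positions up to $p$. The state $Q_w^-$ depends only on $|w|$ and the letters in positions after $p$. So this step adds only $O(p2^p)$ states, and they can be listed directly by these indices.

By Lemma 9,
$$Q(k+h)=\min_{\alpha,\beta}\nu_G(s_{G,\alpha},t_{G,\beta}).$$
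This value is $m$ if the output fires at some $(\alpha,\beta)$, and it is larger otherwise.

In case 1, every literal that is true under $(\alpha,\beta,i)$ fires at $(\alpha,\beta)$. By (c), the output fires at a satisfying $(\alpha,\beta)$. In case 2, only literals that are true under $(\alpha,\beta,i)$ can fire at $(\alpha,\beta)$. By (c), the output never fires. ∎

We now supply the inputs, and we widen the gap of one negation to a given $g\ge1$. Let $k_0=rg+2$ and
$$Z=\mathsf{Stair}\big(\{(k_0+ig,\ (r-i)g)\mid i\in[0,r]\}\big).$$
For a $z$-literal $\lambda$, define $Z_\lambda$ in the same way, keeping only those $i$ under which $\lambda$ is true. The differences are $2+2ig$, so Lemma 11 applies.

Put $H=h+2$ and $Y_0=Z$. For $j\in[0,g-1]$, let $Y_{j+1}$ be the pair that Lemma 13 constructs from the oriented pairs
$$X=\mathsf{Max}(Y_j,Y_j),\qquad X_\lambda=\mathsf{Max}\big(Y_j,\mathsf{Del}^{jH}(Z_\lambda)\big).$$

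**Lemma 14.** Let $i\in[0,r]$, $e\in[0,g-1]$, $j\in[0,g]$ and $k=k_0+ig+e$. If $i$ is good, then $Y_j(k+jH)=(r-i)g$. Otherwise $Y_j(k+jH)\ge(r-i)g+j$.

*Proof.* By Lemma 11 we have $Z(k)=(r-i)g$, which is the case $j=0$. Likewise, $Z_\lambda(k)=(r-i)g$ if $\lambda$ is true under $i$, and $Z_\lambda(k)\ge(r-i)g+g$ if it is false.

Assume the claim for some $j<g$, and let $k'=k+jH+2$. The inputs of $Y_{j+1}$ satisfy
$$X(k')=Y_j(k+jH),\qquad X_\lambda(k')=\max\big(Y_j(k+jH),Z_\lambda(k)\big).$$
If $i$ is good, apply Lemma 13(1) at depth $k'$ with $m=(r-i)g$. If $i$ is not good, take $m=(r-i)g+j$. Then all inputs are at least $m$, and those of false literals exceed $m$ because $j<g$. So Lemma 13(2) applies. Since $k'+h=k+(j+1)H$, the claim for $j+1$ follows in both cases. ∎

It remains to take the minimum over all $i$, and to fix the two separate minima.

**Theorem 15.** Let $C$ be a circuit with $2p+q$ variables, where $p,q\ge1$, and let $g\ge1$. In time $g(2^p+2^q)|C|^{O(1)}$ one can construct an acyclic LTS with two actions and out-degree at most three, states $s$ and $t$, and numbers $M\le K\le g2^q|C|^{O(1)}$ such that:

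1. $s$ and $t$ have minimal observation-depth $K$ and minimal negation-depth $M$;
2. if $C$ is satisfiable, then a formula in $\mathcal F_K^M$ distinguishes $s$ and $t$;
3. if $C$ is unsatisfiable, then no formula in $\mathcal F_{K+g-1}^{M+g-1}$ distinguishes them.

*Proof.* Let $W$ be the pair $W_{\min}$ of Lemma 12 for $P=Y_g$. Put $M=rg$ and $K_0=k_0+gH+r(2g+1)$. For $e\in[0,g-1]$ we have
$$W(K_0+e)=\min_{i\in[0,r]}\big(Y_g(k_0+ig+e+gH)+ig\big).$$
By Lemma 14, a good $i$ contributes $M$, and any other $i$ contributes at least $M+g$. Hence $W(K_0+e)=M$ if $C$ is satisfiable, and $W(K_0+e)\ge M+g$ otherwise.

Let $K=K_0+3$ and
$$E_1=\mathsf{Stair}(\{(K_0,M+g),(K_0+g,M)\}),\qquad E_2=\mathsf{Stair}(\{(K_0+1,M)\}).$$
Take $(s,t)=\mathsf{Max}(\mathsf{Min}(W,E_1),E_2)$. This pair is oriented, and
$$\nu_{k+3}(s,t)=\max\big(\min(W(k),E_1(k)),\ E_2(k+1)\big).$$
Its profile is therefore as follows, and the three claims can be read off.

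| $\nu_k(s,t)$ | $k<K$ | $K\le k<K+g$ | $k\ge K+g$ |
|---|---|---|---|
| $C$ satisfiable | $\infty$ | $M$ | $M$ |
| $C$ unsatisfiable | $\infty$ | $M+g$ | $M$ |

The pairs $Z$ and $Z_\lambda$ and their delays take $O(qg(r+H))$ states. The $g$ applications of Lemma 13 take $O(g2^p|C|)$ states, for the layered circuit. The remaining pairs take $O(g(r+H))$ states. Every state is given explicitly by at most three transitions to states constructed earlier. ∎

### 3.3 Lower bounds

**Corollary 16.** Assume Hypothesis 7, and let $\varepsilon>0$. The following hold, even for acyclic LTSs with two actions and out-degree at most three.

1. No algorithm decides JOINT-DIST, or computes a doubly minimal formula, in time $O(N^{3-\varepsilon})$.
2. For rational $\gamma\in(0,1]$, no algorithm does so in time $O(N^{2+\gamma-\varepsilon})$ on the instances with $\Delta(s,t)\le N^\gamma$.
3. For rational $\delta\in(0,1/3)$, no $O(N^{3-3\delta-\varepsilon})$-time algorithm computes a distinguishing formula whose two depths each exceed those of a doubly minimal formula by at most $N^\delta$.

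*Proof.* We may assume $\varepsilon<1$. Let $C$ have $v$ variables. We add dummy variables and isolated states where needed. The depths of a shared formula are computable in linear time.

Item 1 is the case $\gamma=1$ of item 2. For item 2, apply Theorem 15 with $g=1$, $p=\lceil v/(2+\gamma)\rceil$ and $q=\lceil\gamma p\rceil$. Pad the LTS to size $N=2^p|C|^c$, for a constant $c$ so large that $K\le N^\gamma$. The assumed algorithm then decides satisfiability of $C$ in time
$$2^{(2+\gamma-\varepsilon)p}|C|^{O(1)}=2^{(1-\varepsilon/(2+\gamma))v}|C|^{O(1)}.$$

For item 3, take $p=q=\lceil v/3\rceil$. Choose $N_0=2^p|C|^{O(1)}$ such that the LTS of Theorem 15 has size at most $gN_0$ for every $g$. Let $g=\lfloor N_0^{\delta/(1-\delta)}\rfloor+1$, and pad to size $N=gN_0$. Then $g>N^\delta$ and $N=O(N_0^{1/(1-\delta)})$. So the returned formula lies in $\mathcal F_{K+g-1}^{M+g-1}$ iff $C$ is satisfiable. The total time is $N_0^{3-\varepsilon}|C|^{O(1)}=2^{(1-\varepsilon/3)v}|C|^{O(1)}$. ∎

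Item 2 matches the bound $O(KN^2)$ of Proposition 6 for every polynomial relation between $K$ and $N$. Item 3 should be compared with Proposition 6(3), by which doubling both depths does permit near-quadratic time.

The instances of Theorem 15 give the bound of item 1 for two more tasks. One is minimising the two depths in the opposite order. The other is deciding, for given $k$ and $m$, the $m$-nested $k$-similarity inclusion of [15], which is the relation $\nu_k(s,t)>m$.

Much smaller improvements would have consequences too. Williams [17] proved the following. Suppose there is a superpolynomial function $f$ such that, for every $c$, satisfiability of circuits with $v$ variables and $v^c$ gates is decidable deterministically in time $2^v\mathrm{poly}(v^c)/f(v)$. Then $\mathrm{NEXP}\not\subseteq\mathrm{P/poly}$.

**Corollary 17.** If JOINT-DIST is decidable in deterministic time $N^3/(\log N)^{\omega(1)}$, then $\mathrm{NEXP}\not\subseteq\mathrm{P/poly}$.

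*Proof.* The instances used for Corollary 16(1) satisfy $N^3\le2^v|C|^{O(1)}$ and $\log_2N\ge v/3$. So the saving is superpolynomial in $v$, and Williams' theorem applies. ∎

## 4 The size of shared formulas

### 4.1 A smaller formula

The dynamic program may create a subformula for every pair of states and every depth. We instead use one characteristic formula per equivalence class, and we create a new one only when its meaning changes. The observation that makes this efficient is that each such change forces a class to split when *both* depths grow by one.

**Theorem 18.** If $\mathcal F_K^M$ contains a formula separating two given states, then it contains one of shared size at most $2|Act||S|(K+M)$. In particular, non-bisimilar states $s$ and $t$ have a doubly minimal formula of shared size at most $4|Act||S|\Delta(s,t)$, and it can be computed in polynomial time.

*Proof.* Let $U_k^m(s)=\{t\mid\nu_k(s,t)>m\}$. These are the states that satisfy every formula of $\mathcal F_k^m$ that holds in $s$. Write $s\approx_k^mt$ if $s$ and $t$ satisfy the same formulas of $\mathcal F_k^m$. For $m=-1$ this relates all states. By (1),
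$$t\in U_k^m(s)\ \Longrightarrow\ s\approx_k^{m-1}t.\tag{2}$$

For $k\in[0,K]$ and $m\in[0,M]$ we define a formula $\chi_k^m(s)\in\mathcal F_k^m$ that holds exactly on $U_k^m(s)$. Let $\chi_0^m(s)=tt$. For $k\ge1$, let $\chi_k^m(s)=\chi_{k-1}^m(s)$ if $U_k^m(s)=U_{k-1}^m(s)$. Otherwise we call $\chi_k^m(s)$ *new*. It is then the conjunction, in a fixed order, of those formulas
$$\langle a\rangle\chi_{k-1}^m(u)\qquad\text{and, if }m\ge1,\qquad\neg\langle a\rangle\chi_{k-1}^{m-1}(u)\qquad(a\in Act,\ u\in S)$$
that hold in $s$.

All these conjuncts lie in $\mathcal F_k^m$, so they hold on $U_k^m(s)$. If $t\notin U_k^m(s)$, then Lemma 5 leaves two cases.

- We have $\mu_k(s,t)\le m$. Then there is a transition $s\xrightarrow{a}u$ such that no $a$-successor of $t$ lies in $U_{k-1}^m(u)$. So $\langle a\rangle\chi_{k-1}^m(u)$ is a conjunct that fails in $t$.
- We have $\mu_k(t,s)\le m-1$. Then there is a transition $t\xrightarrow{a}u$ such that no $a$-successor of $s$ lies in $U_{k-1}^{m-1}(u)$. So $\neg\langle a\rangle\chi_{k-1}^{m-1}(u)$ is a conjunct that fails in $t$.

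Thus $\chi_k^m(s)$ is as required. In particular, $\chi_K^M(s)$ separates $s$ from $t$ whenever any formula of $\mathcal F_K^M$ does.

We now count the new formulas. A new $\chi_k^m(s)$ is determined by $k$, $m$ and the $\approx_k^m$-class of $s$. Since it is new, there is a state $t\in U_{k-1}^m(s)\setminus U_k^m(s)$. Then $s\not\approx_k^mt$, while $s\approx_{k-1}^{m-1}t$ by (2). So the $\approx_k^m$-class of $s$ is a proper part of its $\approx_{k-1}^{m-1}$-class.

Fix the difference $k-m$. As $k$ grows, the partitions given by $\approx_k^m$ refine one another. A class that splits into $j\ge2$ parts accounts for at most $j\le2(j-1)$ new formulas, and it raises the number of classes by $j-1$. So each difference accounts for at most $2(|S|-1)$ new formulas.

There are $K+M$ differences. Together with $tt$, this gives at most $2|S|(K+M)$ distinct formulas $\chi$. Every subformula of $\chi_K^M(s)$ that starts with a modality is $\langle a\rangle\chi$ for one of them, which proves the first claim.

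For a doubly minimal formula we have $M\le K=\Delta(s,t)$, by Proposition 6. The construction only needs the tables $\nu_0,\dots,\nu_K$, so it takes polynomial time. ∎

### 4.2 A matching family of LTSs

**Theorem 19.** Let $n=2^p$ with $p\ge1$, let $A\in[2,n]$ and let $r\ge1$. There is an acyclic LTS with $A$ actions, $O(n+r)$ states and $O(An+r)$ transitions that contains states $s$ and $t$ with $\Delta(s,t)=K=5r+3p+9$, such that:

1. every doubly minimal formula has negation-depth $r$ and shared size at least $An(r+1)$;
2. each of $\mathcal F_K^{r+1}$ and $\mathcal F_{K+1}^0$ contains a distinguishing formula with at most $2K$ modalities, even without sharing.

*Proof.* The actions are $a_0=a$, $a_1=b$ and $a_2,\dots,a_{A-1}$. The index $i$ ranges over $[0,r]$, the index $c$ over $[0,A-1]$, and the index $j$ over the integers modulo $n$. Put
$$k_i=r+4+p+i,\qquad m_i=r-i.$$

*Construction.* Let $Z'=\mathsf{Stair}(\{(r+2+i,m_i)\mid i\in[0,r]\})$ and $Z=\mathsf{Max}(Z',Z')$. Then $Z$ is oriented and $Z(r+4+i)=m_i$.

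Let $u_j$ be the complete binary tree of height $p$, built with $\lceil\cdot,\cdot\rceil$, that has $Z^+$ at leaf $j$ and $Z^-$ at all other leaves. Let $v_j$ be the tree with $Z^-$ at leaf $j$ and $Z^+$ elsewhere. These trees have at most $2^{d+1}+2$ distinct subtrees of height $d$, so they take $O(n)$ states in total.

By Lemma 9, the value of $\nu_{k_i}$ on two trees is the minimum of $\nu_{r+4+i}$ over corresponding leaves. Hence $\nu_{k_i}\ge m_i$ on any two of these trees, and
$$\nu_{k_i}(u_j,v_{j'})=m_i\iff j=j'.\tag{3}$$

Next define
$$x_j=\sum_ca_c.u_{j+c},\qquad y_j=\sum_ca_c.v_j,\qquad P_j=\Big(a.x_j,\ \sum_ca.y_{j+c}\Big).$$
Lemma 5 and (3) give, for all $i$, $j$ and $c$,
$$\nu_{k_i+1}(x_j,y_{j+c})=m_i,\qquad\nu_{k_i+1}(y_{j+c},x_j)\ge m_i.\tag{4}$$
It follows that
$$\mu_{k_i+2}(P_j^+,P_j^-)=m_i,\qquad\mu_{k_i+2}(P_j^-,P_j^+)\ge m_i,\tag{5}$$
and so $P_j(k_i+2)=m_i$.

Combine the $n$ pairs $P_j$ into one pair $P$ by a complete binary tree of $\mathsf{Max}$ operations. Then $P(k_i+2+2p)=m_i$. Let $W$ be the pair $W_{\max}$ of Lemma 12 for $P$, with $g=1$. For $K_0=k_0+2+2p+4r=K-3$ we obtain
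$$W(K_0)=\max_i(m_i+i)=r.$$
Finally, let
$$E_1=\mathsf{Stair}(\{(K_0,r+1),(K_0+1,0)\}),\qquad E_2=\mathsf{Stair}(\{(K_0+1,0)\}),$$
and take $(s,t)=\mathsf{Max}(\mathsf{Min}(W,E_1),E_2)$. This pair is oriented. Its profile is $\infty$ below $K$ and equals $r$ at $K$. So $\Delta(s,t)=K$, and every doubly minimal formula has negation-depth $r$ and separates $s$ from $t$. Only the $3n$ states $x_j$, $y_j$ and $P_j^-$ can have out-degree above three, which gives the stated size of the LTS.

*Item 1.* Let $\phi$ be doubly minimal. Let $\Gamma$ consist of the subformulas of $\phi$, each preceded by any number of negations. This set is closed, and its members that start with a modality are subformulas of $\phi$.

We have $\nu_K^\Gamma(s,t)\le r$, so Lemma 9 gives $\min(W^\Gamma(K_0),E_1^\Gamma(K_0))\le r$. Since $E_1^\Gamma(K_0)\ge r+1$, we get $W^\Gamma(K_0)\le r$. Lemmas 12 and 9 then give $P_j^\Gamma(k_i+2)\le m_i$ for all $i$ and $j$.

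Apply Lemma 5 to $P_j$. By (5) the second term of the minimum exceeds $m_i$, so the first term is at most $m_i$. After shifting the index, this says that
$$\nu^\Gamma_{k_i+1}(x_{j-c},y_j)\le m_i\qquad\text{for all }i,j,c.$$

Apply Lemma 4 to a formula of $\Gamma$ that witnesses this. The second alternative of that lemma contradicts (4). So $\phi$ has a subformula
$$\theta_{i,j,c}=\langle a_{c'}\rangle\psi,\qquad\psi\in\mathcal F_{k_i}^{m_i},$$
that separates $x_{j-c}$ from $y_j$. Then $\psi$ separates $u_{j-c+c'}$ from $v_j$. By (3) and $A\le n$, this forces $c'=c$ and $d_\neg(\psi)=m_i$.

Thus $\theta_{i,j,c}$ determines $c$ through its action and $i$ through its negation-depth. If $\theta_{i,j,c}=\theta_{i,j',c}$, then $\psi$ holds in $u_j$ and fails in $v_{j'}$, so $j=j'$ by (3). We have found $An(r+1)$ distinct subformulas that start with a modality.

*Item 2.* Let $\phi_1$ be the formula of Lemma 11 for either point of $E_1$, and let $\phi_2$ be the one for $E_2$. The formula
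$$\langle a\rangle\big(\langle a\rangle\langle b\rangle\phi_1\wedge\langle b\rangle\phi_2\big)$$
separates $s$ from $t$, and it has at most $4+2(K_0+1)=2K$ modalities. It lies in $\mathcal F_K^{r+1}$ for the first point of $E_1$, and in $\mathcal F_{K+1}^0$ for the second. ∎

**Corollary 20.** For LTSs with $n$ states and $A\ge2$ actions, the worst-case shared size of a smallest doubly minimal formula is $\Theta(n^2\min(A,n))$. The constants do not depend on $A$.

*Proof.* The upper bound is the smaller of those in Proposition 6(1) and Theorem 18, using $\Delta(s,t)<n$. For the lower bound, choose a power of two $n'=\Theta(n)$ such that the LTS of Theorem 19 with $r=n'$ and $\min(A,n')$ actions has at most $n$ states. ∎

## 5 Conclusions & Future work

The two depths that Martens and Groote minimise are each near-quadratic to compute. Under Hypothesis 7, and hence under SETH, minimising them together is essentially cubic, so their recurrence has the optimal exponent in $N$. The cubic bound on the number of shared modalities is optimal for large alphabets. For a fixed alphabet of at least two actions the right bound is quadratic.

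Several questions remain open. Our lower bounds use at least two actions, and we have not treated a single action. The instances of Theorem 15 are sparse, so they do not determine the complexity for dense LTSs. Theorem 18 bounds the number of modalities, and we do not know whether the number of conjunctions can be made equally small. Finally, it would be useful in practice to know whether near-quadratic time suffices to keep the observation-depth minimal while approximating the negation-depth within a constant factor.

## A Proofs of Section 2

*Proof of Lemma 4.* We use induction on $\phi$. The formula $tt$ separates no states. If $\phi$ starts with a modality, take $\theta=\phi$. If $\phi$ is a conjunction, then one of its conjuncts separates $s$ from $t$, and the induction hypothesis applies to it. If $\phi=\neg\phi'$, then $\phi'$ separates $t$ from $s$. The induction hypothesis gives a subformula $\theta$ that separates the states in one of the two directions, and $d_\neg(\theta)\le d_\neg(\phi')<d_\neg(\phi)$. ∎

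*Proof of Lemma 5.* Let $\phi\in\Gamma\cap\mathcal F_k$ separate $s$ from $t$, and take $\theta=\langle a\rangle\psi$ from Lemma 4. Then $\psi\in\Gamma\cap\mathcal F_{k-1}$. If $\theta$ separates $s$ from $t$, then $\psi$ separates some $a$-successor of $s$ from all $a$-successors of $t$. Hence $\mu_k^\Gamma(s,t)\le d_\neg(\phi)$. In the other case the same argument gives $\mu_k^\Gamma(t,s)\le d_\neg(\phi)-1$.

For equality, let $\phi_{k-1}(s',t')$ be a formula that attains $\nu_{k-1}(s',t')$, whenever that value is finite. If $\mu_k(s,t)$ is finite and attained at $s\xrightarrow{a}s'$, put
$$\theta_k(s,t)=\langle a\rangle\bigwedge_{t\xrightarrow{a}t'}\phi_{k-1}(s',t').$$
This formula lies in $\mathcal F_k$, separates $s$ from $t$, and has negation-depth $\mu_k(s,t)$. If the right-hand side of the lemma is finite, then $\theta_k(s,t)$ or $\neg\theta_k(t,s)$ attains it, and we take that formula as $\phi_k(s,t)$. ∎

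*Proof of Proposition 6.* Given $\nu_{k-1}$, the value $\mu_k(s,t)$ and the formula $\theta_k(s,t)$ are found in time $O((1+\deg s)(1+\deg t))$, where $\deg$ is the out-degree. Summed over all pairs, this is $O(N^2)$ per depth. After $K$ depths, the better of $\phi_K(s,t)$ and $\phi_K(t,s)$ is doubly minimal. Its subformulas that start with a modality are among the at most $K|S|^2$ formulas $\theta_k$. Each depth adds at most one negation. This proves item 1.

For the other items, give modalities a weight $w_\diamond\ge0$ and negations a weight $w_\neg\ge0$. The weight of a formula is the largest total weight of a branch. Consider the grammar with nonterminals $V_{s,t}$ and productions
$$V_{s,t}\to w_\neg+V_{t,s},\qquad V_{s,t}\to w_\diamond+\max_{t\xrightarrow{a}t'}V_{s',t'}\quad\text{for each }s\xrightarrow{a}s'.$$
A finite derivation from $V_{s,t}$ describes a formula that separates $s$ from $t$, and the value of the derivation is the weight of that formula. Conversely, induction on $\phi$ shows that if $\phi$ separates $s$ from $t$, then $V_{s,t}$ has a derivation whose value is at most the weight of $\phi$.

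Every right-hand side is monotone and at least as large as each of its arguments. For a grammar of total length $L$ with this property, Knuth's algorithm [13] finds least-value derivations for all nonterminals in time $O(L\log L)$. Here $L=O(N^2)$.

The weights $(w_\diamond,w_\neg)=(1,0)$ and $(0,1)$ give item 2. For item 3, take $(w_\diamond,w_\neg)=(m,k)$. A formula in $\mathcal F_k^m$ then has weight at most $2km$, and every formula of weight at most $2km$ lies in $\mathcal F_{2k}^{2m}$. ∎
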